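# Top-and-Split: How Many Best-of-m Draws Fit in N Samples?

Claude

*Autonomous unpublished manuscript*

## Abstract

Running Best-of-$m$ independently $k$ times costs $km$ generations. Majority-of-the-Bests avoids this cost by bootstrapping many Best-of-$m$ answers from one pool of $N$ outputs. We determine how well any method of reusing a pool can imitate independent runs, in the worst case over questions, for every $m\ge2$. Our method, Top-and-Split, keeps the highest-scoring outputs and runs Best-of-$m$ on disjoint blocks of the rest. For unrestricted answer sets, it is exactly optimal for all $k\le N$, in both total variation and KL divergence. Writing $n=N/m$, the number of draws available at a fixed total variation error is then $n+\Theta(n^{2/3})$, with an explicit constant, while the bootstrap provides $\Theta(\sqrt n)$. In the same setting, early stopping saves fewer than $m$ generations in total at equal KL error. With $K$ possible answers and a fixed total variation error below $1/2$, the optimal number of draws is $n+\Theta(n/\sqrt K+n^{2/3})$.

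## 1 Introduction

Best-of-$m$ generates $m$ outputs from a language model and returns the one that a reward model scores highest. Several uses require many such winners for one prompt, including voting on a final answer and building training data that imitates the Best-of-$m$ policy (Gui et al., 2024). A budget of $N$ outputs pays for about $n=N/m$ independent runs, and most outputs are discarded.

Rakhsha et al. (2025) identify this waste as the obstacle to voting over Best-of-$m$ answers. Their method, Majority-of-the-Bests (MoB), resamples many subsets of size $m$ from a single pool and votes over the winners. They prove that the distribution of a resampled winner consistently estimates the Best-of-$m$ distribution. The result assumes finitely many answers, conditions on the reward tails, $m\to\infty$ and $m/N\to0$. It implies that any fixed number of resampled winners eventually look like independent runs. We ask how large that number can be, for the bootstrap or for any other use of the pool.

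We introduce Top-and-Split (TaS), a procedure that uses only reward ranks. For $m\ge2$ and unrestricted answer sets, we show that it has the smallest possible worst-case error at every budget $N\ge k$. At fixed total variation error it yields $n+\Theta(n^{2/3})$ draws. Discarded outputs therefore have some value, but no method can use them to gain a constant factor. We also find the exact KL cost of a larger saving, and the order of the optimal number of draws for every size of the answer set.

Our lower bounds use questions with finitely many answers, each occupying its own interval of rewards. These questions satisfy the answer and tail assumptions of Rakhsha et al. The bounds concern the joint distribution of the draws in the worst case. They do not bound MoB's voting accuracy on a given benchmark.

## 2 Background

A *question* is the joint law $P$ of the final answer $Z\in\mathbb N$ and the reward $R\in\mathbb R$ of one output. The answer may encode the entire response. Reward ties are broken by an independent uniform number attached to each output. We write $\pi_m$ for the law of the answer of the best of $m$ independent outputs. Throughout, $m\ge2$ and $n=N/m$, which need not be an integer.

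A *sampler* is a randomized map, chosen without knowledge of $P$, from a pool of $N$ independent outputs to a list $Y$ of $k$ answers. We call a list with law $\pi_m^{\otimes k}$ *genuine*. The optimal errors are

$$
\varepsilon_K(N,k)=\inf_{\text{samplers}}\sup_P \mathrm{TV}\big(\mathcal L(Y),\pi_m^{\otimes k}\big),\qquad
\Lambda_K(N,k)=\inf_{\text{samplers}}\sup_P \mathrm{KL}\big(\mathcal L(Y)\,\|\,\pi_m^{\otimes k}\big).
$$

The suprema run over questions with answers in $\{1,\dots,K\}$, and $K=\infty$ means an unrestricted answer set. Both errors are nondecreasing in $K$ and in $k$. The number of draws available at error $\delta$ is

$$k_K(\delta)=\sup\{k:\varepsilon_K(N,k)\le\delta\}.$$

A list with total variation (TV) error $\delta$ can replace $k$ independent runs in any procedure, changing its success probability by at most $\delta$.

**Sample amplification.** The closest earlier problem is that of Axelrod et al. (2020, 2024), who turn $n$ samples into a larger list that appears independent. For laws on $K$ points, the optimal gain has order $n/\sqrt K$, and with unrestricted support there is no gain. Feldman et al. (2026) give a recent analysis and application. Applying these methods to the winners of disjoint blocks gives $n+\Omega(n/\sqrt K)$ draws. Our additional $n^{2/3}$ term comes from access to the whole scored pool and does not depend on $K$. We borrow two lower-bound ideas from Axelrod et al. (2020): a hidden random support, and tests that count distinct elements.

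**Other uses of a pool.** Averaging over subsets to estimate Best-of-$m$ performance goes back at least to Nakano et al. (2021), and Sarkar and Baichoo (2026) prove minimax bounds for certifying such estimates. Block and Polyanskiy (2023) study how many proposals are needed for one approximate draw from a target with known likelihood ratio. Sriraman and Block (2026) study the optimality of a single selected output. These works do not determine the joint error of $k$ draws.

## 3 Motivation: Joint Distribution of Bootstrapped Winners

The sampler inside MoB draws $k$ subsets of size $m$ with replacement and returns their winners. The winners are independent given the pool, but they share the randomness of the pool.

**Proposition 1.** *On every question, the bootstrap sampler has TV error at most $k^2/n$. For unrestricted answer sets, its worst-case TV error tends to $1$ if $n\to\infty$ and $k/\sqrt n\to\infty$.*

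The obstruction is that the same output wins twice. MoB tolerates this because it needs only the mode. As a source of independent runs, however, the bootstrap is weaker than disjoint blocks, which give $\lfloor n\rfloor$ exact draws. To improve on both, we must avoid repeats while recovering good outputs that would have lost inside their block.

## 4 Top-and-Split

If $N\ge km$, TaS uses disjoint blocks and makes no error. Suppose that $k\le N<km$, and set

$$
D=km-N,\qquad J=\Big\lceil \frac{D}{m-1}\Big\rceil .
$$

Then $1\le J\le k$ and $N-J\ge m(k-J)$. TaS has three steps.

1. Keep the $J$ highest-scoring outputs.
2. From the remaining outputs, form $k-J$ disjoint blocks of size $m$ uniformly at random, and keep the best of each block.
3. Return the $k$ kept answers in uniformly random order.

Keeping the top items and sampling the others resembles the particle resampling scheme of Fearnhead and Clifford (2003), which was designed for a different objective.

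### 4.1 The Exact Optimal Error

Let $\mathrm{Exp}(a)$ be the exponential law with rate $a$, and let $\psi(y)=y-1-\ln y$. Define

$$
\mu=\bigotimes_{j=0}^{J-1}\mathrm{Exp}(N-j),\qquad
\nu=\bigotimes_{j=0}^{J-1}\mathrm{Exp}\big(m(k-j)\big).
$$

**Theorem 1.** *Let $m\ge2$ and $k\le N<km$. On every question, TaS has TV error at most $\mathrm{TV}(\mu,\nu)$ and KL error at most $\mathrm{KL}(\mu\|\nu)$. For unrestricted answer sets, both bounds are optimal:*

$$
\varepsilon_\infty(N,k)=\lim_{K\to\infty}\varepsilon_K(N,k)=\mathrm{TV}(\mu,\nu),
$$

$$
\Lambda_\infty(N,k)=\lim_{K\to\infty}\Lambda_K(N,k)=\mathrm{KL}(\mu\|\nu)=\sum_{j=0}^{J-1}\psi\Big(\frac{m(k-j)}{N-j}\Big).
$$

The lower bound allows the sampler to know the reward distribution, to repeat answers, and to return answers it has never seen. For example, the optimal way to obtain two Best-of-2 draws from three outputs is to return the top two in random order. Its worst-case TV error is $\mathrm{TV}(\mathrm{Exp}(3),\mathrm{Exp}(4))=27/256$. All proofs are in the appendices.

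### 4.2 The Number of Draws at a Fixed Error

Let $\Phi$ be the standard normal distribution function. The next result evaluates the optimal error for large pools. It also shows that far fewer than $n$ possible answers suffice to force this error.

**Theorem 2.** *Let $n\to\infty$, with $m\ge2$ varying arbitrarily and $K/n^{2/3}\to\infty$, where $K=\infty$ is allowed. If*

$$
\frac{m}{m-1}\cdot\frac{(k-n)^3}{n^2}\to v\in(0,\infty),
$$

*then $\varepsilon_K(N,k)\to2\Phi(\sqrt{v/12})-1$, and TaS attains this limit. Consequently, for fixed $\delta\in(0,1)$ and $z=\Phi^{-1}(\frac{1+\delta}2)$,*

$$
k_K(\delta)=n+(1+o(1))\,\big[12(1-1/m)z^2\big]^{1/3}\,n^{2/3}.
$$

### 4.3 Smaller and Adaptive Budgets

Suppose we cut the budget by a constant factor $\rho=km/N>1$. For unrestricted answer sets the TV error then tends to one as $k$ grows, so we measure the loss in KL divergence.

Rakhsha et al. suggest early stopping as a further source of savings. We therefore also consider *early-stopping samplers*, which generate outputs one at a time and decide from what they have seen when to return their $k$ answers. Define

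$$
\kappa_m(\rho)=m\Big(1-\frac1\rho\Big)+\frac{(m-1)(m-\rho)}{\rho}\ln\frac{m-\rho}{m-1}-\ln\rho .
$$

**Theorem 3.** *Let $m\ge2$, $k<N<km$ and $\rho=km/N$, and let the answer set be unrestricted.*

*(i) We have $k\kappa_m(\rho)\le\Lambda_\infty(N,k)\le k\kappa_m(\rho)+\psi(\rho)$.*

*(ii) If an early-stopping sampler uses at most $N$ generations in expectation on every question, its worst-case KL error is at least $k\kappa_m(\rho)$. TaS with the fixed budget $N+m-1$ has KL error at most $k\kappa_m(\rho)$ on every question.*

Early stopping thus saves less than the cost of one Best-of-$m$ run, however large $k$ is.

As $m\to\infty$, the cost per draw $\kappa_m(\rho)$ tends to $\frac12(\rho-1/\rho)-\ln\rho$. This is about $0.057$ nats when the budget is halved. For a finite example, consider imitating 100 Best-of-64 runs with 3,200 outputs. Running Best-of-32 on disjoint blocks has worst-case KL error $100\,\psi(2)\approx30.7$. TaS has error below $6.2$.

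## 5 Intuitions and Conditions for Further Gains

The exponent $2/3$ has a simple explanation. Write $k=(1+\eta)n$ with $\eta$ small, and let $u$ be the probability that a fresh output beats a given one. The pool contains outputs with density $N$ in $u$. A genuine list contains them with density $km(1-u)^{m-1}$.

The pool falls short only where $u$ is below about $\eta/(m-1)$. This window holds order $\eta n$ outputs, and the shortage in it has order $\eta^2n$. The shortage is hidden by fluctuations of order $\sqrt{\eta n}$ as long as $\eta=O(n^{-1/3})$.

When there are few possible answers, genuine lists contain many repeats. A sampler can then fill the shortage by copying, as in sample amplification. Up to constants, the better of these two mechanisms is optimal.

**Theorem 4.** *For each $\delta\in(0,1/2)$ there are positive constants $c,C,n_0$ such that, for all $m\ge2$, $2\le K\le\infty$ and $n\ge n_0$,*

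$$
c\Big(\frac n{\sqrt K}+n^{2/3}\Big)\le k_K(\delta)-n\le C\Big(\frac n{\sqrt K}+n^{2/3}\Big).
$$

At such an error level, a constant-factor gain over disjoint blocks is possible in the worst case as $n\to\infty$ exactly when $K$ stays bounded, as it does for multiple-choice questions. The two mechanisms give gains of the same order at $K\asymp n^{2/3}$.

## 6 Conclusion and Future Work

We found the exact worst-case limit on converting one pool into independent Best-of-$m$ draws when the answer set is unrestricted, and a rank-based procedure that attains it. For finite answer sets we found the order of the optimal gain. Its constant remains open when $K=O(n^{2/3})$.

These limits are compatible with the empirical benefits of MoB. Averaging over subsets can reduce the variance of an estimate (Hoeffding, 1948) without producing more independent draws. We have not tested TaS on language models, and its use for building distillation data is a natural next step.

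## List of Appendices

- Appendix A develops the common tools and proves Theorems 1–4.
- Appendix B analyzes the bootstrap sampler and proves Proposition 1.

## A Theoretical Results

### A.1 Depths and Keyed Questions

Let $F$ be the distribution function of the reward and $V$ the uniform tie-breaker. The *depth* of an output is

$$E=-\ln\big(F(R-)+V\,[F(R)-F(R-)]\big).$$

It has law $\mathrm{Exp}(1)$, and almost surely better outputs have smaller depths. A Best-of-$m$ winner therefore has depth $\mathrm{Exp}(m)$. Given all the depths, the answers of distinct outputs are independent, with laws $\mathcal L(Z\mid E)$.

We use two standard facts.

- **Exponential order statistics** (Rényi, 1953). Let $e_1<\dots<e_M$ be the order statistics of $M$ independent $\mathrm{Exp}(a)$ variables, and let $e_0=0$. The gaps $e_{j+1}-e_j$ are independent with laws $\mathrm{Exp}(a(M-j))$. Given the indices and values of the $J$ smallest variables, the others are independent with law $e_J+\mathrm{Exp}(a)$.
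- **The Donsker–Varadhan inequality.** For probability laws $Q,Q'$ and bounded $\phi$, we have $\mathrm{KL}(Q\|Q')\ge\mathbb E_Q\phi-\ln\mathbb E_{Q'}e^{\phi}$.

For the lower bounds, let the reward be uniform on $(0,1)$, so that $E=-\ln R$. Fix $d$ disjoint intervals of rewards, called *cells*, and an integer $L\ge2$. For a vector of *keys* $s\in\{1,\dots,L\}^d$, the question $P_s$ has answer $(\ell,s_\ell)$ on cell $\ell$ and answer $0$ outside the cells. The whole family uses $dL+1$ answer labels.

A list *names* cell $\ell$ if it contains a label $(\ell,\cdot)$. It is *valid* if each entry is $0$ or has the form $(\ell,s_\ell)$. A cell is *unseen* if no generated output falls in it.

**Lemma 1.** *Let $s$ be uniformly random and let $t\ge1$ be an integer. For any sampler, with or without early stopping, the probability that its list is valid and names at least $t$ unseen cells is at most $L^{-t}$.*

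*Proof.* Reveal each key when its cell is first hit. Given everything the sampler has observed and its own randomness, the keys of unseen cells are independent and uniform. A valid list must match all such keys in the cells it names. ∎

The worst-case error is at least its average over $s$. In the lower bounds, probabilities and expectations involving the sampler include this average.

### A.2 Proof of Theorem 1

**Upper bound.** Consider the gaps between the $J$ smallest depths, starting from zero. For the pool they have law $\mu$. They also have law $\mu$ for the TaS list, which contains the top $J$ outputs of the pool. For a genuine list they have law $\nu$.

Condition on these gaps. The other pool depths are independent with law $e_J+\mathrm{Exp}(1)$. The depths of the $k-J$ block winners are therefore independent with law $e_J+\mathrm{Exp}(m)$. This is also the conditional law of the other $k-J$ depths in a genuine list.

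Both lists are in uniformly random order. TaS selects distinct outputs using only their ranks and independent randomness. So in both lists, the answers are drawn independently from $\mathcal L(Z\mid E)$ given the depths.

The two lists are thus images of $\mu$ and $\nu$ under the same Markov kernel, and data processing gives both bounds. The formula for $\mathrm{KL}(\mu\|\nu)$ follows from $\mathrm{KL}(\mathrm{Exp}(a)\|\mathrm{Exp}(b))=\psi(b/a)$.

**The likelihood ratio.** Since $m(k-j)-(N-j)=D-j(m-1)$, we have $d\nu/d\mu=Ae^{-T}$, where $A=\prod_{j<J}\frac{m(k-j)}{N-j}$ and

$$
T=\sum_{j=0}^{J-1}\big(D-j(m-1)\big)(e_{j+1}-e_j)
=(m-1)\sum_{i=1}^{J-1}e_i+\big(D-(J-1)(m-1)\big)e_J .
$$

It follows that

$$
\mathrm{TV}(\mu,\nu)=\nu(T\le\ln A)-\mu(T\le\ln A),\qquad
\mathrm{KL}(\mu\|\nu)=\mathbb E_\mu T-\ln A,\qquad \mathbb E_\nu e^T=A. \tag{1}
$$

Regard $T$ as a function of any collection of at least $J$ depths, evaluated on its $J$ smallest members. All its coefficients are positive. Deleting or increasing depths therefore cannot decrease $T$.

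**Lower bound.** Partition the reward range into $d=L$ cells of equal probability. Let $\bar e_\ell\in(0,\infty]$ be the supremum of the depths in cell $\ell$. If a list $y$ is valid and names $k$ distinct cells $\ell_1,\dots,\ell_k$, set

$$T_s(y)=T(\bar e_{\ell_1},\dots,\bar e_{\ell_k}).$$

Otherwise set $T_s(y)=\infty$.

Suppose $Y$ names $k$ distinct cells, none of them unseen. Then the pool contains $k$ distinct outputs with depths at most $\bar e_{\ell_1},\dots,\bar e_{\ell_k}$. Monotonicity of $T$ and Lemma 1 give

$$
\mathbb P\big(T_s(Y)<T(\text{pool})\big)\le1/L. \tag{2}
$$

For a genuine list, the law of $T_s$ does not depend on $s$. As $L\to\infty$, it converges to the law of $T$ under $\nu$. Indeed, $k$ distinct finite depths eventually lie in distinct cells, and the endpoints of those cells converge to the depths. The limiting law has no atoms.

Apply the test $\{T_s\le\ln A\}$. By (1) and (2), every sampler has worst-case TV error at least $\mathrm{TV}(\mu,\nu)-o(1)$, where the $o(1)$ term does not depend on the sampler.

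For KL, apply the Donsker–Varadhan inequality with $\phi=\min(T_s,M)$ for a fixed $M>0$, and average over $s$. The worst-case error is at least

$$
\mathbb E_\mu\min(T,M)-\frac ML-\ln\mathbb E_\nu e^{\min(T,M)}-o(1).
$$

Let $L\to\infty$ and then $M\to\infty$. By (1), this tends to $\mathrm{KL}(\mu\|\nu)$. The construction uses $L^2+1$ labels, so monotonicity in $K$ completes the proof. ∎

### A.3 Proof of Theorem 2

Here and below, put

$$
\eta=\frac{k-n}{n}=\frac DN,\qquad x_*=\frac D{m-1},\qquad
\alpha_j=\frac{m(k-j)}{N-j}-1=\frac{D-j(m-1)}{N-j}.
$$

By hypothesis, $x_*\asymp n^{2/3}$, $\eta\to0$ and $\eta^2x_*\to v$. In particular $k\le N$ eventually, so Theorem 1 applies.

**Upper bound.** Since $J/N\to0$, we have $\alpha_j=(1+o(1))\,\eta\,(1-j/x_*)$ uniformly in $j<J$. Thus $\max_j\alpha_j\to0$ and $\sum_j\alpha_j^2\to\sigma^2:=v/3$. Under $\mu$,

$$
\ln\frac{d\nu}{d\mu}=\sum_{j<J}\big(\ln(1+\alpha_j)-\alpha_j\xi_j\big),
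$$

where the $\xi_j$ are independent $\mathrm{Exp}(1)$ variables. By Lyapunov's central limit theorem, this converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$. The function $x\mapsto(1-e^x)_+$ is bounded and continuous, so

$$
\mathrm{TV}(\mu,\nu)=\mathbb E_\mu\Big(1-\frac{d\nu}{d\mu}\Big)_+\to2\Phi(\sigma/2)-1 .
$$

**Lower bound.** Since $K/x_*\to\infty$, we can choose integers $d$ and $L$ with

$$L\to\infty,\qquad \lambda:=x_*/d\to0,\qquad dL+1\le K.$$

Write $u=1-R$. Divide the window $0<u\le w:=\eta/(m-1)$ into $d$ equal cells, numbered by increasing $u$. Put $\omega_\ell=1-\ell/d$.

Each cell receives $Nw/d=\lambda$ pool outputs in expectation. A genuine draw has density $m(1-u)^{m-1}$. On the window, $(1-u)^{m-1}=1-(m-1)u+O(\eta^2)$. Since $km=N(1+\eta)$, the expected number of genuine draws in cell $\ell$ is

$$
\lambda_\ell=\lambda\big(1+\eta\omega_\ell+o(\eta)\big),
$$

uniformly in $\ell$.

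For a list or a pool, let $W$ be the sum of $\omega_\ell$ over the distinct cells it names. The number of entries in the window is binomial. Its success probability is $w\le\eta$ for the pool and at most $mw\le2\eta$ for a genuine list.

We use the bound $\mathrm{TV}(\mathrm{Bin}(M,p),\mathrm{Poisson}(Mp))\le p$ (Barbour and Hall, 1984). At a TV cost of $o(1)$, it lets us treat the cell counts as independent Poisson variables, with means $\lambda$ for the pool and $\lambda_\ell$ for a genuine list.

In either Poisson model, $W$ is a sum of independent variables in $[0,1]$, with variance

$$(1+o(1))\,\lambda\sum_\ell\omega_\ell^2\sim x_*/3\to\infty.$$

It is therefore asymptotically normal. The two means differ by

$$
\sum_\ell\omega_\ell\big(e^{-\lambda}-e^{-\lambda_\ell}\big)\sim\eta x_*/3,
$$

which is $\sigma+o(1)$ standard deviations. Let $\theta$ be their midpoint, and accept a list if it is valid and $W\ge\theta$.

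A genuine list is accepted with probability $\Phi(\sigma/2)+o(1)$. A list that names no unseen cell has $W\le W(\text{pool})$. By Lemma 1, any sampler is accepted with probability at most

$$\mathbb P\big(W(\text{pool})\ge\theta\big)+1/L=1-\Phi(\sigma/2)+o(1).$$

This matches the upper bound, and $\sigma/2=\sqrt{v/12}$.

The limit is continuous and strictly increasing in $v$, and it equals $\delta$ at $v=12z^2$. Monotonicity in $k$ gives the formula for $k_K(\delta)$. ∎

### A.4 Proof of Theorem 3

**Part (i).** Since $k<N$, we have $x_*<k$. The function $y(x)=m(k-x)/(N-x)$ decreases from $\rho$ to $1$ on $[0,x_*]$. Let $f=\psi\circ y$ on this interval and $f=0$ beyond it. Then $f$ is nonincreasing, and $\Lambda_\infty(N,k)=\sum_{j\ge0}f(j)$ by Theorem 1.

Put $q=1-x_*/N=(m-\rho)/(m-1)$. Direct integration and integration by parts give

$$
\int_0^{x_*}(y-1)\,dx=D+m(N-k)\ln q,\qquad
\int_0^{x_*}\ln y\,dx=k\ln\rho+(N-k)\ln q .
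$$

Subtracting,

$$
\int_0^\infty f=D+(m-1)(N-k)\ln q-k\ln\rho=k\kappa_m(\rho). \tag{3}
$$

Part (i) now follows from $f(0)=\psi(\rho)$ and

$$\sum_{j\ge1}f(j)\le\int_0^\infty f\le\sum_{j\ge0}f(j).$$

**Part (ii), upper bound.** With budget $N+m-1$, the KL bound for TaS has $J-1$ terms. Term $j$ is

$$
\psi\Big(1+\frac{D-(j+1)(m-1)}{N+m-1-j}\Big)\le f(j+1).
$$

Their sum is at most $\sum_{j\ge1}f(j)\le k\kappa_m(\rho)$.

**Part (ii), lower bound.** Use the cells of Appendix A.2, and define the nonincreasing function

$$\gamma(x)=(m-1)(-\ln q-x)_+.$$

For a valid list naming $k$ distinct cells, set $G_s=\sum_i\gamma(\bar e_{\ell_i})$. For other lists set $G_s=0$. In all cases $0\le G_s\le k\gamma(0)$.

Let $\tau$ be the number of generations, and let $E_1,E_2,\dots$ be their depths. By Lemma 1, $G_s(Y)\le\sum_{i\le\tau}\gamma(E_i)$ except with probability $1/L$. Wald's identity and $\mathbb E\tau\le N$ give

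$$
\mathbb E\,G_s(Y)\le N(m-1)(-\ln q-1+q)+k\gamma(0)/L .
$$

For a genuine list, bounded convergence as $L\to\infty$ gives

$$
\mathbb E\,e^{-G_s}\to\Big(\int_0^\infty me^{-mx-\gamma(x)}dx\Big)^k
=\Big(q^{m-1}\big(m-(m-1)q\big)\Big)^k=(q^{m-1}\rho)^k .
$$

Apply the Donsker–Varadhan inequality with $\phi=-G_s$, average over $s$, and let $L\to\infty$. Since $N(m-1)(1-q)=D$, the worst-case KL error is at least

$$D+(m-1)(N-k)\ln q-k\ln\rho.$$

By (3), this equals $k\kappa_m(\rho)$. ∎

### A.5 Proof of Theorem 4

**Attaining the $n^{2/3}$ term.** Let $k=n+g\le N$ with $g\ge1$. Then $0<\alpha_j\le g/n$ for $j<J$, and $J\le2g+1\le3g$. Theorem 1, the bound $\psi(1+\alpha)\le\alpha^2/2$ and Pinsker's inequality give

$$
\varepsilon_K(N,k)\le\frac{g\sqrt{J}}{2n}\le\frac{g^{3/2}}n .
$$

Hence $k_K(\delta)-n\ge\delta^{2/3}n^{2/3}-1$ for large $n$.

**Attaining the $n/\sqrt K$ term.** This step is the shuffling argument of Axelrod et al. (2020, 2024), included for completeness. Let $K<\infty$. Obtain $\lfloor n\rfloor$ genuine draws from disjoint blocks. Let $\hat p$ be the empirical law of the first $h=\lfloor n/2\rfloor$ draws. Then $\chi:=\chi^2(\hat p\|\pi_m)$ has expectation at most $K/h$.

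Insert $g$ independent draws from $\hat p$ at a uniformly random set $S$ of positions among the other $h'\ge h$ draws. Let $S'$ be an independent copy of $S$. Given the first $h$ draws, the likelihood ratio of this second part against $\pi_m^{\otimes(h'+g)}$ has second moment

$$
\mathbb E(1+\chi)^{|S\cap S'|}\le\Big(1+\frac{g\chi}{h'+g}\Big)^g .
$$

The inequality holds because a convex function of a hypergeometric variable has expectation at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4).

The conditional KL error is at most the logarithm of this second moment, and so at most $g^2\chi/h$. By the chain rule, the total KL error is at most $g^2K/h^2$. Taking $g=\lfloor\delta h/\sqrt K\rfloor$ and applying Pinsker's inequality gives

$$k_K(\delta)-n\ge\delta h/\sqrt K-2.$$

Together with the previous step, this proves the left inequality of the theorem.

**Impossibility for large $K$.** Take $n_0\ge42^3$, and let

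$$d=\min\{\lfloor(K-1)/2\rfloor,\lfloor n^{2/3}\rfloor\}.$$

Suppose first that $d\ge42^2$. Use $L=2$, and let the cells be the top $d$ reward intervals of length $1/N$. Set

$$k=\lceil n(1+42/\sqrt d)\rceil,\qquad b=d(1-e^{-1}).$$

Let $W$ now count the distinct cells named. The indicators that different cells are occupied are negatively correlated. So $W$ has variance at most $d/4$, both for the pool and for a genuine list.

For the pool, $(1-1/N)^N\ge e^{-1}(1-1/N)$ gives $\mathbb EW\le b+1$.

A genuine draw hits each cell with probability at least

$$
p:=\frac mN\Big(1-\frac dN\Big)^{m-1}\ge\frac{1-d/n}{n}\ge\frac{1-d^{-1/2}}n .
$$

Thus $kp\ge1+40/\sqrt d$. Using $e^{-1}(1-e^{-x})\ge x/5$ on $[0,1]$, we find that a genuine list has

$$\mathbb EW\ge d(1-e^{-kp})\ge b+8\sqrt d.$$

Accept a list if it is valid and $W\ge b+4\sqrt d$. By Chebyshev's inequality, a genuine list is accepted with probability at least $63/64$. If the sampler's list is accepted, one of two events occurs.

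- The list is valid and names at least three unseen cells. By Lemma 1, this has probability at most $1/8$.
- The pool has $W\ge b+4\sqrt d-2$, which exceeds its mean by at least $3\sqrt d$. This has probability at most $1/36$.

The TV error is therefore at least $63/64-1/8-1/36>1/2$. It follows that

$$k_K(\delta)-n\le42\,n/\sqrt d=O\big(n/\sqrt K+n^{2/3}\big).$$

**Impossibility for bounded $K$.** If $d<42^2$, then $K\le2\cdot42^2$, so it suffices to show $k_K(\delta)=O_\delta(n)$. Let $\beta=1/2-\delta$, and consider two questions with uniform rewards. The first always has answer $1$. The second has answer $2$ when $R>1-\beta/N$ and answer $1$ otherwise.

Their pools are at TV distance at most $\beta$. Their genuine lists are at distance $1-(1-\beta/N)^{km}\ge1-e^{-\beta k/n}$. Data processing and the triangle inequality give

$$
2\varepsilon_K(N,k)\ge1-e^{-\beta k/n}-\beta .
$$

The right side exceeds $2\delta$ once $k>n\beta^{-1}\ln(1/\beta)$. ∎

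## B Error of the Bootstrap Sampler

We prove the two claims of Proposition 1.

**Upper bound.** View the $k$ subsets as $km$ ordered slots, each holding an independent uniform pool index. Call a slot *fresh* if its index has not appeared in an earlier slot. Replace the output in every other slot by a new independent output. The modified slots are independent with law $P$, so their $k$ winners form a genuine list.

The original and modified winners of subset $i$ both equal the best of its fresh slots, unless one of two events occurs.

- The original winner's index appears in an earlier subset. That index is independent of the earlier indices, so this has probability at most $(i-1)m/N$.
- The modified winner occupies a slot that is not fresh. Its position is uniform in the subset and independent of the indices, so this has probability at most $im/N$.

Summing over $i$ bounds the TV error by $k^2m/N=k^2/n$.

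**Lower bound.** Let $h=\lceil n\rceil$. Given the pool, the winners are independent and identically distributed. Each is among the top $h$ outputs with probability

$$1-(1-h/N)^m\ge1-e^{-1}>1/2.$$

With probability tending to one, at least $t=\lceil k/2\rceil$ winners are among these outputs.

For $t$ independent draws from a law on $h$ points, the probability of no repeat is largest for the uniform law, by Maclaurin's inequality. It is therefore at most $\exp(-t(t-1)/(2h))$, which tends to zero. So the bootstrap list repeats an answer with probability tending to one, uniformly over questions.

Now take uniform rewards and give each of $d$ equal reward intervals its own answer. For each $N$, $m$ and $k$, the probability that a genuine list repeats an answer tends to zero as $d\to\infty$. The worst-case TV error therefore tends to one. ∎
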